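\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Constrained Cluster Sizes: A Short Proof]{A Short Proof of the Rounding Theorem for Correlation Clustering with Constrained Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\DeclareMathOperator{\cost}{cost}
\newcommand{\st}{\colon\,}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\caze}[2]{\textbf{Case {#1}:} \textit{#2}}
\newcommand{\sizeof}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\muu}{\mu^*}
\newcommand{\wpp}{w^+}
\newcommand{\wmm}{w^-}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\begin{document}
\begin{abstract}
  We give a short proof of the rounding theorem of Puleo and Milenkovic
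  for weighted correlation clustering with penalties on large clusters.
  The weights and penalties are eliminated one edge at a time, after
  which one Lipschitz estimate handles both the edges inside a cluster
  and the edges leaving it. The algorithm and hypotheses are unchanged.
  Our constant is at least as good as the original one outside a narrow
  range of parameters, where it is larger by less than $2/5$. Some
  correction is necessary: we give a counterexample to the original
  statement in that range.
\end{abstract}
\maketitle

\section{Introduction}
Correlation clustering, due to Bansal, Blum, and Chawla~\cite{BBC}, asks
for a partition of a set of objects that conflicts as little as possible
with pairwise judgments of similarity. In the weighted
model~\cite{ACN}, the objects are the vertices of a complete graph $G$,
and an edge $e$ costs $\wpp_e \geq 0$ if its ends are separated and
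$\wmm_e \geq 0$ if they share a cluster. The \emph{unweighted} problem is
the case where each pair $(\wpp_e,\wmm_e)$ is $(1,0)$ or $(0,1)$.

Charikar, Guruswami, and Wirth~\cite{CGW} approximated the unweighted
problem within a factor of $4$ by solving a linear program over metrics
and rounding the solution by region growing. Pivoting algorithms for the
same program achieve the factors $2.5$~\cite{ACN} and
$2.06$~\cite{CMSY}, and stronger relaxations lead to factors below
$1.5$~\cite{clusterLP,GS}.

Puleo and Milenkovic~\cite{PM} extended region growing in two directions.
They allowed any weights with $\wpp_e \leq 1$, $\wmm_e \leq \tau$, and
$\wpp_e+\wmm_e \geq 1$. They also introduced a soft size bound $K+1$:
a vertex $v$ in a cluster $C$ adds $\mu_v\max\{0,\sizeof{C}-K-1\}$ to the
cost, where $\mu_v \geq 0$ is part of the input. Put
\[ \muu = \max_{v \neq z}(\mu_v+\mu_z), \qquad
   \delta = 1-2\alpha+\frac{\alpha}{2\tau}. \]
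Their main theorem~\cite[Theorem~3]{PM} asserts that region growing with
radius $\alpha \in (0,1/2)$ increases the cost of any feasible
fractional solution by a factor of at most
\begin{equation}\label{eq:old}
  c_\alpha = \max\left\{\muu,\ \frac{2\alpha\muu}{1-2\alpha}+\frac{1}{\delta},\ \frac{2}{\alpha}\right\}.
\end{equation}
When $\muu=0$ it also covers $\alpha=1/2$, with the fraction containing
$\muu$ omitted. (Statements from~\cite{PM} refer to its arXiv version.)

The proof in~\cite{PM} refines the case analysis of~\cite{CGW}, an
exposition of which appears in~\cite{Jafarov}. Analyses of the same kind
were later given by Veldt, Gleich, and Wirth~\cite{VGW} for a special
family of weights, and by Hou, Emad, Puleo, Ma, and
Milenkovic~\cite{Hou} for a variant that splits large clusters. Other
algorithms do better in special cases. For unweighted instances with a
hard size bound, Ma et al.~\cite{Ma} recently obtained the ratio
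$1.7537+\epsilon$, improving on a ratio of $5.37$ that they credit to Ji
et al. These results do not contain the theorem of~\cite{PM}, and we know
of no other proof that treats its full range of weights and penalties.

\section{Our Contributions}
Our main contribution is a simpler analysis of the algorithm
of~\cite{PM}. For every $\alpha \in (0,1/2]$, every feasible fractional
solution, and every choice of pivots, it gives the factor
\begin{equation}\label{eq:new}
  c'_\alpha = \max\left\{\muu,\ \max_{1 \leq t \leq \tau}\rho(t),\ \frac{2}{\alpha}\right\},
  \qquad\text{where}\quad
  \rho(t) = \frac{2t+5\alpha\muu}{2t(1-2\alpha)+\alpha}.
\end{equation}

The original argument carries the weights through every sum. It needs a
lemma on weighted sums of LP-costs, separate thresholds and interpolation
arguments for internal and cut edges, and a further charging scheme for
the penalties. In our argument, the weights and penalties are removed by
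an inequality about a single edge. What remains is a statement about
distances alone, and the same estimate proves it for both kinds of edge.

Several ingredients are borrowed. Sorting a cluster by distance from the
pivot and averaging over initial segments comes from~\cite{CGW}, and the
inequality behind Observation~\ref{obs} is used in~\cite{PM}. Passing to
extreme weights by linearity is a familiar device, used for example
in~\cite{ACN}. The bookkeeping by edge \emph{profits} follows Kalhan,
Makarychev, and Zhou~\cite{KMZ}, who also bound profits in terms of
distance from the pivot, for a different algorithm. The new step is
Lemma~\ref{lem:profit}, together with the common treatment of internal
and cut edges that it permits. No outside result is used in the proofs.

Our second contribution is a correction. Call $(\alpha,\muu)$
\emph{exceptional} if
\begin{equation}\label{eq:window}
  \alpha < \frac14 \qquad\text{and}\qquad
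  \frac{4(1-2\alpha)}{5\alpha^2} < \muu < \frac{1}{1-4\alpha}.
\end{equation}
These conditions force $2/9<\alpha<1/4$ and $\muu>32/5$. For all other
parameters we have $c'_\alpha \leq c_\alpha$, so the original theorem
follows exactly as stated. This includes the whole range $\muu \leq 4$
for which~\cite{PM} works out approximation ratios, and some of those
ratios improve; see Table~\ref{tab:ratios}.

For exceptional parameters we prove only $c'_\alpha < c_\alpha+2/5$. The
original statement cannot be proved throughout this range, because it is
false: Section~\ref{sec:counter} refutes it for $\alpha=3/13$ and
$\muu=11$, even with an optimal fractional solution. We do not determine
the best constant at each exceptional pair.

\begin{table}[ht]
  \centering
  \begin{tabular}{l|c|c}
    & Ratio in \cite{PM} & Ratio from \eqref{eq:new} \\\hline
    $\muu=0$ & $5-1/\tau$ & $5-1/\tau$ \\
    $\muu=2$, $\tau=1$ & $6$ & $2+\sqrt{14}\approx 5.742$ \\
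    $\muu=2$, $\tau\to\infty$ & $\approx 6.275$ & $2+\sqrt{14}\approx 5.742$
  \end{tabular}
  \vspace{0.1in}
  \caption{Guarantees with no size bound ($\muu=0$) and with a hard size bound (all $\mu_v=1$).}
  \label{tab:ratios}
\end{table}

\section{A Short Analysis of Region Growing}\label{sec:proof}
We begin by recalling the hypotheses, the relaxation, and the algorithm
of~\cite{PM}.
\begin{assumption}\label{assumption}
  The graph $G$ is complete, $\tau \in [1,\infty)$, and every edge $e$
  satisfies $0 \leq \wpp_e \leq 1$, $0 \leq \wmm_e \leq \tau$, and
  $\wpp_e+\wmm_e \geq 1$.
\end{assumption}
The linear program $P$ has variables $x_e \in [0,1]$ for the edges and
$y_v \geq 0$ for the vertices. We set $x_{vv}=0$, and we call
$\ell_e = \wpp_e x_e+\wmm_e(1-x_e)$ the \emph{LP-cost} of $e$. The program is
\[\begin{aligned}
  &\text{minimize} && \cost(x,y) = \sum_e \ell_e + \sum_v \mu_v y_v \\
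  &\text{subject to} && x_{vz} \leq x_{uv}+x_{uz} && \text{for all vertices $u,v,z$,} \\
  &&& \sum_{v \neq z}(1-x_{vz}) \leq K+y_z && \text{for all vertices $z$.}
\end{aligned}\]
Each clustering gives a feasible integer point of the same cost.
Algorithm~\ref{alg:round} turns a feasible point back into a clustering.

\begin{algorithm}[ht]
\caption{Region growing with radius $\alpha \in (0,1/2]$ \cite{CGW,PM}.}
\label{alg:round}
\begin{algorithmic}
\STATE{$S \gets V(G)$}
\WHILE{$S \neq \emptyset$}
\STATE{Choose any pivot $u \in S$, and put $T \gets \{v \in S-\{u\} \st x_{uv} \leq \alpha\}$.}
\STATE{Put $C \gets \{u\}$ if $\sum_{v \in T}x_{uv} \geq \alpha\sizeof{T}/2$, and $C \gets \{u\} \cup T$ otherwise.}
\STATE{Make $C$ a cluster and delete it from $S$.}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Fix a feasible $(x,y)$ and a resulting clustering $\cee$, and write
$c=c'_\alpha$. An edge is \emph{internal} if its ends share a cluster,
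and \emph{cut} otherwise. Define the \emph{charge} $q_e$ and the
\emph{profit} $\pi_e$ of an edge by
\[ q_e = \begin{cases} \wmm_e+\muu x_e & \text{if $e$ is internal,} \\
                       \wpp_e & \text{if $e$ is cut,} \end{cases}
   \qquad\qquad \pi_e = c\,\ell_e-q_e. \]
The term $\muu x_e$ accounts for the size penalties.
\begin{observation}\label{obs}
  $\cost(\cee) \leq \sum_e q_e+\sum_z \mu_z y_z$.
\end{observation}
\begin{proof}
  If $z$ lies in the cluster $C$, then
  $\sum_{v \in C-\{z\}}(1-x_{vz}) \leq K+y_z$, so
  \[ \max\{0,\sizeof{C}-K-1\} \leq y_z+\sum_{v \in C}x_{vz}. \]
  Multiply by $\mu_z$ and sum over $z$. For an internal edge $vz$, the
  coefficient of $x_{vz}$ is $\mu_v+\mu_z \leq \muu$.
\end{proof}
Next we replace the weights by the two $1$-Lipschitz functions
\[ f(s) = \min\left\{s,\ \frac{3\alpha}{2}-s\right\}, \qquad
   g(s) = \min\left\{s-\frac{\alpha}{2},\ 1-s\right\}. \]
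\begin{lemma}\label{lem:profit}
  A cut edge has $\pi_e \geq c\,g(x_e)$, and an internal edge has
  $\pi_e \geq (c-\muu)f(x_e)$.
\end{lemma}
\begin{proof}
  If $e$ is cut, then $\wmm_e \geq 1-\wpp_e$ and $c\alpha/2 \geq 1$ give
  \[ \pi_e \geq c\left[\wpp_e\left(x_e-\frac{\alpha}{2}\right)+(1-\wpp_e)(1-x_e)\right] \geq c\,g(x_e). \]

  If $e$ is internal, then $x_e \leq 2\alpha$, as both ends are within
  $\alpha$ of the same pivot. Let $p=\min\{\wmm_e,1\}$ and
  $t=\max\{\wmm_e,1\} \in [1,\tau]$. Then $\wmm_e=pt$ and
  $\wpp_e \geq 1-p$, so
  \[ \pi_e \geq (1-p)(c-\muu)x_e + p\bigl[tc(1-x_e)-t-\muu x_e\bigr]. \]
  It therefore suffices to show that the bracket is at least
  $(c-\muu)(3\alpha/2-x_e)$. The bracket decreases at least as fast as
  this quantity when $x_e$ grows, so we need only check $x_e=2\alpha$.
  There the inequality rearranges to $c \geq \rho(t)$.
\end{proof}

\begin{theorem}\label{thm:main}
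  Suppose that Assumption~\ref{assumption} holds and
  $\alpha \in (0,1/2]$. For every feasible solution $(x,y)$ of $P$ and
  every choice of pivots, Algorithm~\ref{alg:round} returns a clustering
  of cost at most $c'_\alpha\cost(x,y)$.
\end{theorem}
\begin{proof}
  By Observation~\ref{obs} and $c \geq 1$, it is enough to prove
  $\sum_e \pi_e \geq 0$. Say that an iteration \emph{settles} the edges
  within the current set $S$ that have an end in $C$. Each edge is
  settled once, so we fix an iteration and show that the edges it settles
  have nonnegative total profit.

  \smallskip
  \caze{1}{$C=\{u\}$.} The settled edges $uz$ are all cut. For $z \in T$
  we have $x_{uz} \leq 1/2$, so $g(x_{uz})=x_{uz}-\alpha/2$, and these
  values have nonnegative sum by the test in the algorithm. For the other
  $z$ we have $x_{uz}>\alpha$, so $g(x_{uz}) \geq 0$. Now apply
  Lemma~\ref{lem:profit}.

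  \smallskip
  \caze{2}{$C \neq \{u\}$.} List $S$ in order of increasing distance from
  $u$, so that $C$ comes first. For $z \in S$, let $R_z$ consist of the
  vertices of $C$ listed before $z$. Each settled edge occurs exactly once
  as $vz$ with $v \in R_z$. Fix $z$, and let $\varphi=f$ if $z \in C$ and
  $\varphi=g$ otherwise. By Lemma~\ref{lem:profit}, it suffices to show that
  \begin{equation}\label{eq:goal}
    \sum_{v \in R_z}\varphi(x_{vz}) \geq 0.
  \end{equation}
  Every term is nonnegative if $x_{uz}<\alpha/2$, since then $\varphi=f$
  and $x_{vz} \leq 2x_{uz}<\alpha$. The same holds if $x_{uz}>3\alpha/2$,
  since then $\varphi=g$ and $x_{vz} \geq x_{uz}-\alpha>\alpha/2$.

  Otherwise $\varphi(x_{uz}) \geq \alpha/2$, because $f \geq \alpha/2$ on
  $[\alpha/2,\alpha]$ and $g \geq \alpha/2$ on $[\alpha,3\alpha/2]$. As
  $\varphi$ is $1$-Lipschitz and $\sizeof{x_{vz}-x_{uz}} \leq x_{uv}$, we get
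  \[ \sum_{v \in R_z}\varphi(x_{vz}) \geq \sum_{v \in R_z}\left(\frac{\alpha}{2}-x_{uv}\right). \]
  By the test in the algorithm, the average of $x_{uv}$ over $C$ is less
  than $\alpha/2$. The same is then true over every nonempty initial
  segment of $C$, and \eqref{eq:goal} follows.
\end{proof}

We now compare the constants \eqref{eq:old} and \eqref{eq:new}.
\begin{proposition}\label{prop:compare}
  Let $\alpha \in (0,1/2)$, or let $\alpha=1/2$ and $\muu=0$. Then
  $c'_\alpha \leq c_\alpha$ unless $(\alpha,\muu)$ is exceptional, in
  which case $c'_\alpha<c_\alpha+2/5$.
\end{proposition}
\begin{proof}
  For $1 \leq t \leq \tau$, splitting the numerator of $\rho(t)$ gives
  \begin{equation}\label{eq:split}
    \rho(t) \leq \frac{1}{\delta}+\frac{5\alpha\muu}{2-3\alpha}.
  \end{equation}
  This settles the case $\muu=0$. For $\alpha<1/2$, the right side minus
  the middle entry of \eqref{eq:old} equals
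  \[ \frac{\alpha(1-4\alpha)\muu}{(2-3\alpha)(1-2\alpha)}, \]
  which is at most $0$ when $\alpha \geq 1/4$, and less than $2/5$ under
  \eqref{eq:window}. Finally, let $\alpha<1/4$. The function $\rho$ is
  monotone on $[1,\infty)$, with limit $1/(1-2\alpha)<2/\alpha$. Hence
  $c'_\alpha>c_\alpha$ requires both $\rho(1)>2/\alpha$ and
  $\rho(1)>\muu$, and these are the two bounds on $\muu$ in
  \eqref{eq:window}.
\end{proof}

It remains to choose $\alpha$ for Table~\ref{tab:ratios}. When $\muu=0$,
taking $\alpha=2\tau/(5\tau-1)$ gives
$c'_\alpha=1/\delta=2/\alpha=5-1/\tau$. When $\muu=2$, taking
$\alpha=(\sqrt{14}-2)/5$ gives
$\rho(1)=2/\alpha=2+\sqrt{14}>1/(1-2\alpha)$, so $c'_\alpha=2+\sqrt{14}$
for every $\tau$. As in~\cite{PM}, the second ratio applies to a hard
size bound. Set every $\mu_v=1$, and break each oversized output cluster
$C$ into pieces of size $K+1$ and a remainder. This cuts at most
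$\sizeof{C}(\sizeof{C}-K-1)$ edges, each costing at most $1$, and saves
exactly that much in penalties.

\section{A Counterexample to the Original Constant}\label{sec:counter}
The proof in~\cite{PM} pays for the negative weights inside a cluster
using a lower bound on the \emph{whole} LP-cost of the internal edges.
Its final tally, however, records this payment only against the terms
$\wmm_e(1-x_e)$, while the terms $\wpp_e x_e$ are spent again on the
penalties. Counting both uses changes the first entry of \eqref{eq:old}
from $\muu$ to $\muu+1/\delta$. By Proposition~\ref{prop:compare} and
\eqref{eq:split}, our constant never exceeds this repaired one. We now
show that the statement itself, and not just its proof, needs a change.

\begin{proposition}\label{prop:counter}
  For $\alpha=3/13$, $\tau=1$, and $\muu=11$, there are an instance
  satisfying Assumption~\ref{assumption}, an optimal solution $(x,y)$ of
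  $P$, and a choice of pivot for which Algorithm~\ref{alg:round} returns
  a clustering of cost greater than $c_\alpha\cost(x,y)$.
\end{proposition}
\begin{proof}
  Here $c_\alpha=\max\{11,\ 66/7+26/17,\ 26/3\}=11$.

  \smallskip
  \textbf{The instance.} Let $h=0.23$, $k=10^5$, $n=2000k$, and
  $m=n-2k-1$. The $n$ vertices consist of a vertex $u$ and disjoint sets
  $A$, $B$, $L$ of sizes $k$, $k$, $m$. The pair $(\wpp_e,\wmm_e)$ is
  $(0,1)$ between $A$ and $B$, is $(3/4,1/4)$ on the edges at $u$, and is
  $(1,0)$ elsewhere. Let $\mu_u=0$, let $\mu_z=11/2$ for $z \neq u$, and
  let $K$ be the integer $n-1-hn$. Writing $r_z=\sum_v x_{vz}$, the size
  constraint at $z$ becomes $r_z+y_z \geq hn$, and the objective becomes
  \begin{equation}\label{eq:obj}
    \cost(x,y) = \frac{n-1}{4}+\sum_{z \neq u}\frac{r_z+11y_z}{2}
                 +\sum_{a \in A,\ b \in B}(1-2x_{ab}).
  \end{equation}

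  \textbf{An optimal solution.} Let $d=h(m+1)/(m-\frac12)$, so that
  $d \leq 2h$, and set
  \[ x_e = \begin{cases}
      0 & \text{within $A$ and within $B$,} \\
      2h & \text{between $A$ and $B$,} \\
      d & \text{within $L$,} \\
      d/2 & \text{between $u$ and $L$,} \\
      h & \text{between $A \cup B$ and $L \cup \{u\}$.}
    \end{cases} \]
  The triangle inequalities hold within $A \cup B$ and within
  $L \cup \{u\}$, and every other triangle has two sides equal to $h$ and
  a third side at most $2h$. The choice of $d$ gives $r_z=hn$ for all
  $z \neq u$. Taking $y_u=n$ and all other $y_z=0$ thus gives a feasible
  solution.

  In any feasible solution, summing $x_{ab} \leq x_{va}+x_{vb}$ over all
  $v$ gives $x_{ab} \leq (r_a+r_b)/n$. Let $\theta_z=1/2-2k/n$ on
  $A \cup B$ and $\theta_z=1/2$ on $L$. Since $0<\theta_z \leq 11/2$, the
  objective \eqref{eq:obj} is at least
  \[ \frac{n-1}{4}+k^2+\sum_{z \neq u}\theta_z(r_z+y_z)
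     \geq \frac{n-1}{4}+k^2+hn\sum_{z \neq u}\theta_z. \]
  Our solution has equality throughout, so it is optimal. Its value is
  \[ \cost(x,y) = \frac{n-1}{4}+\frac{(n-1)hn}{2}+0.08k^2. \]

  \textbf{The rounding.} Take $u$ as the first pivot. Since
  $d/2 \leq h<\alpha$, the set $T$ contains all other vertices. Using
  $md=h(m+1)+d/2 \leq h(m+2)$, we find
  \[ \sum_{v \in T}x_{uv} = 2kh+\frac{md}{2} \leq \frac{h(n+2k+1)}{2}
     < \frac{1.002\,h(n-1)}{2} < \frac{\alpha\sizeof{T}}{2}. \]
  The algorithm therefore returns the single cluster $V(G)$, and
  \[ \cost(\cee) = \frac{n-1}{4}+k^2+\frac{11(n-1)hn}{2}. \]
  Hence $\cost(\cee)-11\cost(x,y) = 0.12k^2-2.5(n-1) > 0$.
\end{proof}

For these parameters Theorem~\ref{thm:main} gives the factor
$191/17 \approx 11.24$, so the best possible constant lies in the
interval $(11,\,191/17]$.

\end{document}
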